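# A Weyl Law for the Information Gain and the Sample Size of Ratio Estimators in Log-Normal Elliptic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of computing a posterior expectation as a ratio of two prior expectations depends on the amount of data. The model is an elliptic PDE in dimension $d$ with a log-normal coefficient of Matérn type, of any smoothness $\nu>0$. Its solution $p$ is observed with noise variance $\sigma^2$ at $m$ points of a regular grid, and the data are drawn from the model. Under regularity and non-degeneracy conditions, verified for standard boundary value problems, we find the information gain to leading order whenever $m$ and $m/\sigma^2$ tend to infinity. For fixed $\sigma$ it is an explicit multiple of $(m/\sigma^2)^\alpha\int|\nabla p|^{2\alpha}$, where $\alpha=d/(2\nu+d+2)$. This leading term is a sharp threshold for the logarithm of the sample size. Above it, the Monte Carlo ratio estimator is accurate. Below it, all nodes chosen independently of the data, including quasi-Monte Carlo and multilevel nodes, miss a set of posterior probability close to one. For fixed $\sigma$ we also obtain the exact asymptotic Bayes risk for the pressure.

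## 1 Introduction

Measurements reduce the uncertainty in the inputs of a physical model. They also move the posterior distribution away from the prior, and so raise the cost of any method that samples from the prior. To choose between such a method and a more elaborate one, we need to know how quickly this happens.

Scheichl, Stuart and Teckentrup [19] write a posterior expectation as a ratio $Q/Z$ of prior expectations, and estimate both by Monte Carlo (MC), quasi-Monte Carlo (QMC) or multilevel Monte Carlo (MLMC). For an elliptic model problem with fixed data, they show that the ratio retains the convergence rates of its two parts; see also [8]. Their experiments show only mild deterioration as the number of observations $m$ grows or the noise variance $\sigma^2$ falls. They leave open how the method compares with Markov chain methods in these regimes.

Chatterjee and Diaconis [5] show that importance sampling needs about $e^{\mathrm{KL}}$ samples, where $\mathrm{KL}$ is the relative entropy of the target, provided that the log-density concentrates. To use this result, one has to compute $\mathrm{KL}$ and prove the concentration. Linear Gaussian problems are well understood [1, 2, 18, 21]. So are nonlinear problems of fixed finite dimension with a unique non-degenerate best fit, where Laplace's method applies [6, 13, 20]. For the elliptic problem in function space, contraction rates are known for sufficiently smooth priors [10]. We know of no result giving the leading constant of $\mathrm{KL}$ for this problem.

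We determine it here for stationary log-normal priors of Matérn type with any smoothness $\nu>0$. The pressure $p$ is observed on a grid of spacing $h$ in a region $\Omega$, and the data come from the model. We assume Schauder regularity on $\overline\Omega$ and a non-degenerate flow (Assumptions A1–A3). Put $n=h^{-d}\sigma^{-2}$, which is of order $m/\sigma^2$. If $h\to0$, $n\to\infty$ and $\sigma\gg h^{1+\nu}$, then

$$
\mathrm{KL}\sim c_{d,\nu}\,(An)^{\alpha}\int_\Omega|\nabla p^\dagger|^{2\alpha}\,dx,\qquad \alpha=\frac{d}{2\nu+d+2},
$$

in probability. Here $p^\dagger$ is the true pressure, $A$ is the high-frequency amplitude of the prior, and $c_{d,\nu}$ is explicit. Theorem 4.4 gives a formula that needs no relation between $\sigma$ and $h^{1+\nu}$. This formula is the sharp threshold for the logarithm of the sample size, and no data-independent choice of nodes lowers it.

The proof does not linearise the forward map around the truth. We show that on small cells the pressure is close to a polynomial plus $\nabla p\cdot\chi$, for one fixed Gaussian vector field $\chi$. Local expansions of this kind are familiar from singular stochastic PDEs [17]. The coefficient $\nabla p$ depends on $\chi$, but its entropy at the required resolution is negligible. Proposition 4.1 shows that this suffices to treat the problem as Gaussian. Dereich's work on the coding of diffusions [7] is a one-dimensional precedent for a sharp constant obtained by reduction to a Gaussian process. Our changes of measure are standard in information theory [12], and the Gaussian determinant is evaluated in the manner of [14, 23].

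Section 2 describes the inverse problem. Section 3 contains the local approximation of the pressure, and Section 4 the asymptotics of the information gain. Ratio estimators are treated in Section 5, and Section 6 discusses what remains open.

## 2 Bayesian Inverse Problem

### 2.1 Gaussian Priors

The prior $\mu_0$ is the law of a centred, stationary Gaussian field $u$ on $\mathbb R^d$ with

$$
\mathbb E[u(x)u(x')]=(2\pi)^{-d}\int e^{\mathrm i\xi\cdot(x-x')}S(\xi)\,d\xi .
$$

**Assumption A1.** (*Matérn type*) The function $S$ is continuous and positive, and $|\xi|^{2\nu+d}S(\xi)\to A$ as $|\xi|\to\infty$, for some $\nu,A\in(0,\infty)$.

All Matérn covariances satisfy A1. The isotropic exponential covariance has $\nu=1/2$.

We write $C^t$, for non-integer $t$, for the Hölder spaces, defined on subsets of $\mathbb R^d$ by restriction. Put

$$
U=(1-\Delta)^{-1}u,\qquad \chi=\nabla U .
$$

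By the theorems of Kolmogorov and Fernique [3], the norms $\|u\|_{C^t}$ and $\|U\|_{C^{2+t}}$ on bounded sets have Gaussian tails for every $t<\nu$.

### 2.2 Model Elliptic Problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain and let $f\in C^\infty(\mathbb R^d)$. The pressure $p=p(u)$ is the weak solution of

$$
-\nabla\cdot(e^u\nabla p)=f\quad\text{in }D. \tag{2.1}
$$

It equals a given $H^1(D)$ function on a part of $\partial D$ of positive measure, and has zero flux on the rest. Observations are taken in a Lipschitz subdomain $\Omega\subseteq D$.

**Assumption A2.** (*Regularity*) For every non-integer $t\in(0,\nu)$, all moments of $\|p\|_{C^{1+t}(\overline\Omega)}$ are finite.

**Assumption A3.** (*Non-degeneracy*) Almost surely, $\nabla p\ne0$ almost everywhere in $\Omega$.

Appendix A verifies A2 in three cases:

- $\overline\Omega\subset D$;
- a Dirichlet problem with smooth boundary and smooth boundary values;
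- $\nu\le1$ and $D=(0,1)^d$, with zero Dirichlet conditions or with the flow cell conditions of [19], namely $p=1$ and $p=0$ on two opposite faces and zero flux elsewhere.

It also shows that A3 holds whenever $\nabla p(0)\neq0$ almost everywhere in $\Omega$. This covers the flow cell with $f=0$, and every source that is non-zero almost everywhere. Assumptions A1–A3 are in force throughout.

### 2.3 Observations and Information

Let $x_1,\dots,x_m$ be the points of $h\mathbb Z^d\cap\Omega$, and let $\mathcal H(v)=(v(x_i))_{i\le m}$. The data are

$$
y=\mathcal H(p^\dagger)+\sigma\eta,\qquad p^\dagger=p(u^\dagger),
$$

where $u^\dagger\sim\mu_0$ and $\eta\sim N(0,I_m)$ are independent. For a continuous function $v$, set

$$
\Phi(v)=\frac{|y-\mathcal H(v)|^2}{2\sigma^2},\qquad \theta(v)=e^{-\Phi(v)},\qquad Z=\mathbb E_{\mu_0}[\theta(p)] .
$$

The posterior $\mu^y$ has density $\theta(p)/Z$ with respect to $\mu_0$. We define

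$$
\iota(u,y)=\log\frac{\theta(p(u))}{Z},\qquad \iota^\dagger=\iota(u^\dagger,y),\qquad \mathrm{KL}=\mathbb E[\iota^\dagger\mid y],\qquad \mathcal I=\mathbb E[\iota^\dagger].
$$

Thus $\mathrm{KL}$ is the relative entropy of $\mu^y$ with respect to $\mu_0$, and $\mathcal I$ is the expected information gain. By Bayes' formula, every measurable $\Psi\ge0$ satisfies

$$
\mathbb E\big[\Psi(u^\dagger,y)e^{-\iota^\dagger}\big]=\mathbb E\int\Psi(u,y)\,\mu_0(du). \tag{2.2}
$$

We use the parameters

$$
\beta=2\nu+d+2,\quad \alpha=\frac d\beta,\quad n=\frac1{h^d\sigma^2},\quad K=n^{1/\beta},\quad s=\frac{h^{2\nu+2}}{\sigma^2}=(Kh)^\beta,\quad \kappa=\frac{\log(1+s^\alpha)}{h^d}.
$$

The number $s$ is the signal-to-noise ratio at the scale of the grid. **All limits are taken along an arbitrary sequence with $h\to0$ and $n\to\infty$.** Then $m\sim|\Omega|h^{-d}$ and $\kappa\to\infty$. If $s$ is bounded, then $\kappa\asymp K^d=n^\alpha$.

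For $g\in C(\overline\Omega;\mathbb R^d)$, define

$$
W_g=\frac1{2(2\pi h)^d}\int_\Omega\int_{[-\pi,\pi]^d}\log\Big(1+s\sum_{l\in2\pi\mathbb Z^d}a(g(x),\omega+l)\Big)d\omega\,dx,\qquad a(g,\xi)=\frac{A\,(g\cdot\xi)^2}{|\xi|^{\beta+2}} .
$$

The leading term of the information gain will be $W:=W_{\nabla p^\dagger}$. We also put

$$
\Lambda=c_{d,\nu}A^\alpha\int_\Omega|\nabla p^\dagger|^{2\alpha}dx,\qquad c_{d,\nu}=\frac{\pi^{(d+1)/2}\,\Gamma(\alpha+\frac12)}{(2\pi)^d\,d\,\sin(\pi\alpha)\,\Gamma(\alpha+\frac d2)} .
$$

**Lemma 2.1.** *If $s$ converges in $[0,\infty]$, then $W/\kappa$ converges in $L^1$ to an almost surely positive function of $p^\dagger|_\Omega$. In particular, in $L^1$,*

$$
\frac W{n^\alpha}\to\Lambda\quad\text{if }s\to0,\qquad\qquad \frac{W}{\frac m2\log s}\to1\quad\text{if }s\to\infty .
$$

*Along every sequence, $\mathbb EW\asymp\kappa$.*

*Proof.* We have $\int_0^\infty\log(1+cr^{-\beta})r^{d-1}dr=\pi c^\alpha/(d\sin\pi\alpha)$. Polar coordinates therefore give

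$$
\Lambda=\frac1{2(2\pi)^d}\int_\Omega\int_{\mathbb R^d}\log\big(1+a(\nabla p^\dagger,\zeta)\big)\,d\zeta\,dx .
$$

Substitute $\omega=Kh\zeta$ in $W$. Subadditivity of $\log(1+\cdot)$ gives $W\le\Lambda K^d$. Keeping only $l=0$ gives the matching lower bound when $s\to0$. If $s$ has a finite positive limit, dominated convergence applies.

If $s\to\infty$, then $\log(1+sb)/\log s\to1$ for $0<b<\infty$, and the quotient is at most $1+\log(1+b)$ once $s\ge e$. Now use A3 and dominated convergence. The last claim follows by taking subsequences. ∎

## 3 Local Approximation of the Pressure

In this section, $M$ denotes a random variable with all moments finite that does not depend on $h$, $\sigma$ or the position in $\Omega$. It may change from line to line. Fix a non-integer $t<\nu$ such that $\gamma=t+\min(t,1)$ exceeds $\nu$ and is not an integer. Fix also an integer $J>2\nu+2$.

**Lemma 3.1.** *Suppose $B(x_0,\rho)\subset\Omega$ and $\rho\le1$. There is a polynomial $\mathsf q$ of degree less than $J$ such that*

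$$
|p(x)-\nabla p(x_0)\cdot\chi(x)-\mathsf q(x)|\le M\big(|x-x_0|/\rho\big)^{1+\gamma}\qquad\text{for }|x-x_0|\le\rho/2 .
$$

*Proof.* Put $g=\nabla p(x_0)$, $v=u-u(x_0)$ and $w=p-g\cdot\chi$. Choose a smooth field $F$ with $\nabla\cdot F=f$. From (2.1) and $\Delta U=U-u$ we obtain $\Delta w=\nabla\cdot H$, where

$$
-H=v\Big(\frac{e^v-1}{v}\nabla p-g\Big)+gU+e^{-u(x_0)}F .
$$

The first term is a product of two $C^t$ functions that vanish at $x_0$. Each factor is at most $M|x-x_0|^{\min(t,1)}$ and differs from its Taylor polynomial by at most $M|x-x_0|^t$. The other two terms belong to $C^\gamma$. Hence $H$ is within $M|x-x_0|^\gamma$ of a polynomial field of degree less than $\gamma$, with coefficients bounded by $M$.

The divergence of this field is the Laplacian of a polynomial of degree less than $1+\gamma$, which we subtract from $w$. After rescaling to the unit ball, we may thus assume

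$$
\Delta w=\nabla\cdot H\ \text{ in }B(0,1),\qquad |w|\le M,\qquad |H(z)|\le M|z|^\gamma .
$$

We now use the pointwise argument of Calderón and Zygmund [4]. Let $E$ be the fundamental solution of $\Delta$. Let $T_z$ be the Taylor polynomial of $\nabla E(\cdot-z)$ at $0$, of degree $j_0=\lfloor1+\gamma\rfloor$, and set

$$
w_1(x)=\int_{B(0,1)}\big(\nabla E(x-z)-T_z(x)\big)\cdot H(z)\,dz .
$$

For $|z|\le2|x|$, the kernel is bounded by $C|x-z|^{1-d}+C\sum_{j\le j_0}|x|^j|z|^{1-d-j}$. For $|z|>2|x|$, it is bounded by $C|x|^{j_0+1}|z|^{-d-j_0}$. Since $\gamma<j_0<1+\gamma$, integration gives $|w_1(x)|\le M|x|^{1+\gamma}$.

The function $w-w_1$ is harmonic and bounded by $M$. Its Taylor polynomial of degree $j_0$ gives the required approximation. ∎

Write $P=\sigma^{-1}\mathcal H(p)$, and let $\operatorname{Ent}$ denote Shannon entropy. Fix $\delta_0\in(0,\frac12)$ such that $(1-2\delta_0)(1+\gamma)>1+\nu$. Cover $\Omega$ by a grid of cubes $Q$ of side $K^{-1+\delta_0}$, called *cells*, and let $Q(i)$ be the cell containing $x_i$. For a deterministic family $\tau=(\tau_Q)$ of vectors in $\mathbb R^d$, define the centred Gaussian vector

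$$
G_\tau=\sigma^{-1}\big(\tau_{Q(i)}\cdot\chi(x_i)\big)_{i\le m}. \tag{3.1}
$$

Choose points $x_Q\in Q\cap\Omega$. Let $T_Q$ be $\nabla p(x_Q)$ rounded to the lattice $K^{-2-\nu}\mathbb Z^d$, and put $T=(T_Q)$.

**Proposition 3.2.** *There is a deterministic subspace $V\subset\mathbb R^m$ such that*

$$
\dim V=O(K^{d-\delta_0/2}),\qquad \operatorname{Ent}(T)=o(K^d),\qquad \mathbb E\operatorname{dist}(P-G_T,V)^2=o(K^d).
$$

*Proof.* Suppose first that $x_Q$ is at distance at least $K^{-\delta_0}$ from $\partial\Omega$. By Lemma 3.1, $p-T_Q\cdot\chi$ differs on $Q$ from a polynomial by at most

$$
MK^{-(1-2\delta_0)(1+\gamma)}+MK^{-2-\nu}=M\,o(K^{-1-\nu}).
$$

The remaining cells have total volume $O(K^{-\delta_0})$. Divide them into cubes of side comparable to $K^{-1-\delta_0/(2d)}$, of which there are $O(K^{d-\delta_0/2})$. Choose a non-integer $t'<\nu$ with $(1+\delta_0/(2d))(1+t')>1+\nu$. By A2, Taylor approximation of $p-T_Q\cdot\chi$ on each small cube also has error $M\,o(K^{-1-\nu})$.

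Let $V$ consist of the grid values of piecewise polynomials of degree less than $J$ on the resulting partition. Since $m\sigma^{-2}\le CK^\beta$, the first and third claims follow.

Each $K^{2+\nu}T_Q$ is an integer vector with first absolute moment $O(K^{2+\nu})$, so its entropy is $O(\log K)$. There are $O(K^{d-d\delta_0})$ cells, and entropy is subadditive. ∎

## 4 Information Gain

For a positive semidefinite matrix $\Sigma$, write $\mathcal L(\Sigma)=\log\det(I+\Sigma)$. This function is monotone and subadditive, and it is bounded by $\operatorname{tr}\Sigma$.

### 4.1 Comparison with Gaussian models

The next result makes no use of the PDE. It allows arbitrary dependence between the index $T$ and the Gaussian vectors. The symbol $\Sigma_T$ means the unconditional covariance $\Sigma_\tau$ evaluated at $\tau=T$.

**Proposition 4.1.** *Let $P(u)\in\mathbb R^m$ be square integrable, and let the data be $Y=P(u^\dagger)+\eta$. Let $\{G_\tau(u)\}$ be a countable family of centred Gaussian vectors with covariances $\Sigma_\tau$, and let $T(u)$ be any random index. Let $\Pi$ be the orthogonal projection onto the complement of a subspace $V$. Evaluate all these at $u^\dagger$, and put*

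$$
L=\mathcal L(\Pi\Sigma_T\Pi),\qquad r=1+\operatorname{Ent}(T)+\mathbb E|\Pi(P-G_T)|^2+\dim V\,\log(2+\mathbb E|P|^2).
$$

*Then, with an absolute constant $C$,*

$$
\mathbb E\big|\iota^\dagger-\tfrac12L\big|\le C\big(r+\sqrt{r\,\mathbb EL}\big).
$$

*Proof.* One prime denotes the component in $V^\perp$, and two primes the component in $V$. Let $\pi_\tau=\mathbb P(T=\tau)$. Let $\varrho$ be the density of $Y$, and let $\varphi$ and $\varphi'$ be the standard normal densities on $\mathbb R^m$ and $V^\perp$. Let $\varrho_\tau$ be the density of $G_\tau'+\eta'$, and $\varrho_V$ that of $N(0,bI)$ on $V$, where $b=1+\mathbb E|P|^2$. Define

$$
\iota_-=\log\frac{\pi_T\,\varphi'(Y'-G_T')}{\varrho_T(Y')},\qquad \iota_+=\log\frac{\varphi(\eta)}{\pi_T\,\varrho_T(Y')\,\varrho_V(Y'')} .
$$

Bounding the term with index $T$ by the sum over all indices, and using (2.2) in the first inequality, we get

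$$
\mathbb Ee^{\iota_--\iota^\dagger}\le\sum_\tau\pi_\tau=1,\qquad
\mathbb Ee^{\iota^\dagger-\iota_+}\le\mathbb E\,\frac{\sum_\tau\pi_\tau\varrho_\tau(Y')\varrho_V(Y'')}{\varrho(Y)}=1 .
$$

The positive parts of $\iota_--\iota^\dagger$ and $\iota^\dagger-\iota_+$ thus have mean at most one. It suffices to prove the stated bound for $\iota_-$ and $\iota_+$.

Put $G=G_T'$, $R=P'-G$ and $B=(I+\Pi\Sigma_T\Pi)^{-1}$ on $V^\perp$, and write $|v|_B^2=v\cdot Bv$. With $X=|Y'|_B^2-|\eta'|^2$, the Gaussian densities give

$$
\begin{aligned}
2\iota_--L&=X+2\log\pi_T-|R|^2-2R\cdot\eta',\\
2\iota_+-L&=X-2\log\pi_T+\dim V\log b+|Y''|^2/b-|\eta''|^2 .
\end{aligned}
$$

All terms on the right other than $X$ have $L^1$ norm at most $Cr$. Let $\lambda=\operatorname{tr}(I-B)$, so that $\lambda\le L$. Then

$$
X=\big(|G|_B^2-\lambda\big)-\big(|\eta'|_{I-B}^2-\lambda\big)+2R\cdot BG+|R|_B^2+2\eta'\cdot B(G+R). \tag{4.1}
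$$

For fixed $\tau$, the variable $|G_\tau'|_{B_\tau}^2$ is a weighted sum of independent squared standard normals. The weights lie in $[0,1]$ and sum to $\lambda_\tau$. By [15, Lemma 1],

$$
\mathbb P\Big(\big||G_\tau'|_{B_\tau}^2-\lambda_\tau\big|>2\sqrt{\lambda_\tau x}+2x\Big)\le2e^{-x}.
$$

Take $x=\log(1/\pi_\tau)+z$ and sum over $\tau$. Outside an event of probability $2e^{-z}$, the deviation bound holds for all $\tau$ at once, and hence for $\tau=T$. Integration and the Cauchy–Schwarz inequality yield

$$
\mathbb E\big||G|_B^2-\lambda\big|\le C\big(r+\sqrt{r\,\mathbb EL}\big).
$$

In particular, $\mathbb E|G|_B^2\le C(r+\mathbb EL)$.

Given $u^\dagger$, the second and last terms in (4.1) are centred, with variances at most $2\lambda$ and $4|G+R|_B^2$. The third and fourth terms are bounded using $0\le B\le I$ and Cauchy–Schwarz. This gives the claimed bound for $\mathbb E|X|$. ∎

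### 4.2 Bounded signal-to-noise ratio

**Lemma 4.2.** *Suppose $s$ is bounded. Let $g_1,\dots,g_m\in\mathbb R^d$ be deterministic, put $\bar g=\max_i|g_i|$, and let $\Sigma$ be the covariance of $\sigma^{-1}(g_i\cdot\chi(x_i))_i$. Then*

$$
\mathcal L(\Sigma)\le C(1+\bar g^2)K^d .
$$

*If $\max_i|g_i-g(x_i)|\to0$ for some $g\in C(\overline\Omega;\mathbb R^d)$, then $\frac12\mathcal L(\Sigma)=W_g+o(K^d)$.*

*Proof.* For an even function $0\le\psi\le1$, let

$$
\Sigma[\psi]=\frac{\sigma^{-2}}{(2\pi)^d}\int \mathsf v_\xi\mathsf v_\xi^*\,\frac{\psi(\xi/K)S(\xi)}{(1+|\xi|^2)^2}\,d\xi,\qquad \mathsf v_\xi=\big((g_i\cdot\xi)e^{\mathrm i\xi\cdot x_i}\big)_i ,
$$

so that $\Sigma=\Sigma[1]$.

*Eigenvalue bound.* For $\ell\le1$, consider the vectors $(g_i\cdot\mathsf q(x_i))_i$, where $\mathsf q$ is a piecewise polynomial field of degree less than $J$ on cubes of side $\ell$. They form a space of dimension at most $C\ell^{-d}$. By Taylor's formula for $e^{\mathrm i\xi\cdot x}$, the trace of $\Sigma[\psi]$ on the orthogonal complement of this space is at most

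$$
C\bar g^2n\int\psi(\xi/K)\min(1,\ell|\xi|)^{2J}|\xi|^{-\beta}d\xi . \tag{4.2}
$$

This also bounds the sum of all but the largest $C\ell^{-d}$ eigenvalues. For $\psi=1$ it equals $C\bar g^2n\ell^{2\nu+2}$. Since also $\operatorname{tr}\Sigma\le C\bar g^2n$, the $j$th eigenvalue of $\Sigma$ is at most

$$
C\bar g^2(K^d/j)^{1/\alpha}. \tag{4.3}
$$

Summing over $j$ proves the first claim.

*Low and high frequencies.* Fix a small $\varepsilon>0$, and split $1=\psi_0+\psi_1+\psi_2$ into smooth, even, non-negative functions. Their supports lie in $\{|\zeta|\le2\varepsilon\}$, $\{\varepsilon\le|\zeta|\le2/\varepsilon\}$ and $\{|\zeta|\ge1/\varepsilon\}$, respectively.

We have $\operatorname{tr}\Sigma[\psi_2]\le C\varepsilon^{2\nu+2}K^d$. Using (4.2) with $\ell=1/(\sqrt\varepsilon K)$, together with (4.3), gives

$$
\mathcal L(\Sigma[\psi_0])\le\sum_{j\le C\varepsilon^{d/2}K^d}\log\big(1+C(K^d/j)^{1/\alpha}\big)+C\varepsilon^{J-2\nu-2}K^d .
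$$

Hence $0\le\mathcal L(\Sigma)-\mathcal L(\Sigma[\psi_1])\le c(\varepsilon)K^d$ for large $K$, where $c(\varepsilon)\to0$ as $\varepsilon\to0$.

*Intermediate frequencies.* By A1, $\Sigma[\psi_1]$ agrees, as a quadratic form and up to a factor $1+o(1)$, with the matrix

$$
\widetilde\Sigma_{ij}=(Kh)^d\,g_i\cdot\mathsf c\big(K(x_i-x_j)\big)g_j,\qquad \mathsf c(z)=\frac A{(2\pi)^d}\int e^{\mathrm i\zeta\cdot z}\frac{\zeta\zeta^\top}{|\zeta|^{\beta+2}}\psi_1(\zeta)\,d\zeta .
$$

The function $\mathsf c$ is Schwartz and $Kh$ is bounded. So the entries of $\widetilde\Sigma$ are $O((Kh)^d)$, and its absolute row sums are bounded. The part of a row sum coming from $|x_i-x_j|>R/K$ tends to zero uniformly as $R\to\infty$.

For fixed $k\ge1$, expand $(\widetilde\Sigma^k)_{ii}$ as a sum over closed paths. It is $O((Kh)^d)$ for every $i$. For $x_i$ in a fixed compact subset of $\Omega$, we may replace each $g_j$ by $g(x_i)$ and let the paths range over all of $h\mathbb Z^d$. By the row sum bounds and uniform continuity of $g$, the error is uniformly $o((Kh)^d)$. By Poisson summation, the resulting convolution operator has the bounded symbol

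$$
a_1(x,\omega)=s\sum_{l\in2\pi\mathbb Z^d}a(g(x),\omega+l)\,\psi_1\Big(\frac{\omega+l}{Kh}\Big),
$$

taken at $x=x_i$. Summing over $i$ gives

$$
\operatorname{tr}\widetilde\Sigma^k=(2\pi h)^{-d}\int_\Omega\int_{[-\pi,\pi]^d}a_1^k\,d\omega\,dx+o(K^d).
$$

Both sides are $O(K^d)$ when $k=1$. Approximating $\log(1+z)/z$ uniformly by polynomials on a bounded interval, we obtain

$$
\mathcal L(\widetilde\Sigma)=(2\pi h)^{-d}\int_\Omega\int_{[-\pi,\pi]^d}\log(1+a_1)\,d\omega\,dx+o(K^d).
$$

By subadditivity, the main term differs from $2W_g$ by at most

$$
K^d\int_\Omega\int_{\mathbb R^d}\log\big(1+(1-\psi_1(\zeta))\,a(g(x),\zeta)\big)\,d\zeta\,dx .
$$

The last integral tends to zero with $\varepsilon$. ∎

### 4.3 Unbounded signal-to-noise ratio

When $s\to\infty$, the noise may be far smaller than the error in Lemma 3.1. We show instead that almost all observed values can be varied separately, by small perturbations of the coefficient.

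Fix $\varepsilon>0$, $M_0<\infty$, an integer $N_0\ge2$, and $0<t<\min(\nu,1)$. Divide $h\mathbb Z^d$ into cubic blocks of $N_0^d$ points. For a block $B$, let $B^+$ be its convex hull enlarged by $h$ on every side. Retain the blocks with $B^+\subset\Omega$, and mark one point in each.

A *pattern* $\mathcal J$ is a set of unmarked points in retained blocks, together with a coordinate direction $j(i)$ for each $i\in\mathcal J$. There are at most $(d+1)^m$ patterns. Let

$$
\mathcal A_{\mathcal J}=\Big\{u:\ \|u\|_{C^t(\overline D)}+\|p\|_{C^{1+t}(\overline\Omega)}\le M_0,\ \ |\partial_{j(i)}p(x_i)|\ge\varepsilon\ \text{ for all }i\in\mathcal J\Big\}.
$$

**Lemma 4.3.** *There is a constant $C$, independent of $h$, $\sigma$, $\mathcal J$ and $y$, such that for all small $h$,*

$$
\mu_0\big(u\in\mathcal A_{\mathcal J}:\ |\mathcal H(p)-y|\le2\sigma\sqrt m\big)\le C^ms^{-|\mathcal J|/2}.
$$

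*Proof.* Choose $\zeta_j\in C_c^\infty(B(0,\frac12))$ with $\nabla\zeta_j(0)=e_j$. For $z\in\mathbb R^{\mathcal J}$, put

$$
b_z(x)=h^\nu\sum_{i\in\mathcal J}z_i\,(\Delta\zeta_{j(i)})\Big(\frac{x-x_i}h\Big).
$$

The terms are supported in the disjoint balls $B_i=B(x_i,h/2)$. By A1, the squared Cameron–Martin norm of $b_z$ satisfies

$$
(2\pi)^{-d}\int\frac{|\hat b_z|^2}{S}\,d\xi\le C\|b_z\|_{H^{\nu+d/2}}^2\le C|z|^2. \tag{4.4}
$$

The last inequality follows by scaling and interpolation between integer orders.

Suppose that $u$ and $u+b_z$ both lie in $\mathcal A_{\mathcal J}$, with pressures $p$ and $\tilde p$. We claim that

$$
|\mathcal H(\tilde p)-\mathcal H(p)|\ge c\,h^{1+\nu}|z| . \tag{4.5}
$$

All $o(1)$ terms below are uniform in $u$, $z$ and $\mathcal J$.

Since $b_z$ vanishes on each $\partial B_i$ and has bounded $C^t$ norm, $\|b_z\|_\infty\le Ch^t$. The energy estimate gives $\|\nabla(\tilde p-p)\|_{L^2(D)}\le Ch^t$. Together with the $C^{1+t}$ bounds, this implies $\|\nabla(\tilde p-p)\|_{L^\infty(\Omega)}=o(1)$.

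Put $k=e^u$, $g_i=\nabla p(x_i)$ and

$$
w(x)=-h^{1+\nu}\sum_{i\in\mathcal J}z_i\,g_i\cdot(\nabla\zeta_{j(i)})\Big(\frac{x-x_i}h\Big).
$$

On $B_i$, the field $\nabla w+b_zg_i$ is divergence free and compactly supported. Therefore $v=\tilde p-p-w$ solves $-\nabla\cdot(k\nabla v)=\nabla\cdot F$ with homogeneous boundary conditions, where $F$ vanishes outside the balls and

$$
F=k\big((e^{b_z}-1)\nabla\tilde p-b_zg_i\big)+(k-k(x_i))(\nabla w+b_zg_i)\quad\text{on }B_i .
$$

We have $|F|\le o(1)h^\nu|z_i|$ on $B_i$, and hence $\|\nabla v\|_{L^2(D)}^2\le o(1)h^{2\nu+d}|z|^2$.

Local boundedness of weak solutions [9, Theorem 8.17] and Poincaré's inequality give, for each retained block,

$$
(\operatorname{osc}_Bv)^2\le C\big(h^{2-d}\|\nabla v\|_{L^2(B^+)}^2+h^2\|F\|_{L^\infty(B^+)}^2\big).
$$

The sum over all blocks is at most $o(1)h^{2\nu+2}|z|^2$. On the other hand, $w$ vanishes at marked points, while $|w(x_i)|\ge\varepsilon h^{1+\nu}|z_i|$ for $i\in\mathcal J$. Subtracting from $(\tilde p-p)(x_i)$ the value at the marked point of the same block proves (4.5).

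Let $\mathcal S$ be the set in the statement. By (4.5), for every $u$ the set $\{z:u+b_z\in\mathcal S\}$ has diameter at most $C\sqrt{m/s}$. If $z$ is uniform on the ball of radius $\sqrt m$ in $\mathbb R^{\mathcal J}$, Fubini's theorem gives

$$
\mathbb E_z\,\mu_0(\mathcal S-b_z)\le(Cs^{-1/2})^{|\mathcal J|}.
$$

By the Cameron–Martin formula, (4.4) and $\cosh\ge1$,

$$
\mu_0(\mathcal S-b_z)+\mu_0(\mathcal S+b_z)\ge2e^{-Cm}\mu_0(\mathcal S).
$$

Since $z$ is symmetric, the lemma follows. ∎

### 4.4 The Weyl law

**Theorem 4.4.** *Suppose A1–A3 hold, and let $h\to0$ and $n\to\infty$. Then*

$$
\mathbb E|\iota^\dagger-W|+\mathbb E|\mathrm{KL}-W|=o(\kappa),\qquad\text{and}\qquad \mathcal I\sim\mathbb EW\asymp\kappa .
$$

*In particular, $-\log Z=\frac12|\eta|^2+W+o(\kappa)$ in $L^1$. Moreover, in $L^1$,*

$$
\frac{\mathrm{KL}}{n^\alpha}\to\Lambda\quad\text{if }s\to0,\qquad\qquad\frac{\mathrm{KL}}{\frac m2\log s}\to1\quad\text{if }s\to\infty .
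$$

*Proof.* By taking subsequences, we may assume that $s$ converges in $[0,\infty]$. We first show that $\mathbb E|\iota^\dagger-W|=o(\kappa)$.

*Finite limit.* Apply Proposition 4.1 to the vectors (3.1) and the space $V$ of Proposition 3.2. Since $\mathbb E|P|^2\le Cn$, we have $r=o(K^d)$. By eigenvalue interlacing,

$$
0\le\mathcal L(\Sigma_T)-\mathcal L(\Pi\Sigma_T\Pi)\le\dim V\,\log(1+\operatorname{tr}\Sigma_T),
$$

and the right-hand side has mean $o(K^d)$.

For almost every $u^\dagger$, Lemma 4.2 applies with $g_i=T_{Q(i)}$ and $g=\nabla p^\dagger$. Its first assertion and the bound $W\le\Lambda K^d$ justify dominated convergence. Hence $\mathbb E|\frac12\mathcal L(\Sigma_T)-W|=o(K^d)$, and Proposition 4.1 gives the claim.

*Infinite limit.* Let $\sigma_0=h^{1+\nu}$, which corresponds to $s=1$. Adding independent noise increases the differential entropy of the data. Using the case just proved, we get

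$$
\mathcal I(\sigma)\le\mathcal I(\sigma_0)+m\log(\sigma_0/\sigma)=\tfrac m2\log s+O(m). \tag{4.6}
$$

For a lower bound, take $C$ from Lemma 4.3 and set

$$
\Psi(u,y)=\big(C(d+1)\big)^{-m}\sum_{\mathcal J}s^{|\mathcal J|/2}\,\mathbf 1\big\{u\in\mathcal A_{\mathcal J},\ |\mathcal H(p)-y|\le2\sigma\sqrt m\big\}.
$$

Then $\int\Psi\,d\mu_0\le1$. By (2.2) and Markov's inequality, $\iota^\dagger\ge\log\Psi(u^\dagger,y)-m$ with probability tending to one. Also $\mathbb P(|\eta|\le2\sqrt m)\to1$.

If $u^\dagger$ satisfies the norm bound $M_0$, the largest pattern with $u^\dagger\in\mathcal A_{\mathcal J}$ obeys

$$
\liminf\frac{|\mathcal J|}m\ge(1-N_0^{-d})\,\frac{|\{x\in\Omega:\max_j|\partial_jp^\dagger(x)|>\varepsilon\}|}{|\Omega|}.
$$

Let $M_0,N_0\to\infty$ and $\varepsilon\to0$. By A3, for every $\delta>0$,

$$
\mathbb P\big(\iota^\dagger\ge(1-\delta)\tfrac m2\log s\big)\to1 .
$$

The negative part of $\iota^\dagger$ has mean at most $\mathbb Ee^{-\iota^\dagger}=1$. Together with (4.6), these facts imply $\iota^\dagger/(\frac m2\log s)\to1$ in $L^1$. Lemma 2.1 gives the claim.

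*Relative entropy.* Conditioning on $y$ gives $\mathbb E|\mathrm{KL}-\mathbb E[W\mid y]|=o(\kappa)$. It remains to approximate $W/\kappa$ in $L^1$ by functions of $y$.

By Lemma 2.1, $W/\kappa$ converges to a fixed integrable function of $p^\dagger|_\Omega$. Such a function can be approximated in $L^1$ by a bounded Lipschitz function of finitely many integrals $\int_\Omega p^\dagger f_j$, with $f_j$ continuous on $\overline\Omega$. The sums $h^d\sum_iy_if_j(x_i)$ converge to these integrals in probability, since their noise variance is $O(1/n)$. Hence $\mathbb E|W-\mathbb E[W\mid y]|=o(\kappa)$.

The remaining assertions follow from Lemma 2.1 and the identity $\iota^\dagger=-\frac12|\eta|^2-\log Z$. ∎

**Corollary 4.5.** *Under the assumptions of Theorem 4.4, suppose that $s\to0$, as is the case for fixed $\sigma$. Then the Bayes risk for the pressure satisfies*

$$
\mathcal R:=\mathbb E\Big[h^d\sum_{i=1}^m\big(p^\dagger(x_i)-\mathbb E_{\mu^y}[p(x_i)]\big)^2\Big]\sim2\alpha\,\mathbb E[\Lambda]\;n^{-\frac{2\nu+2}{2\nu+2+d}} .
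$$

*Proof.* For fixed $h$, the function $n\mapsto\mathcal I$ is concave with derivative $\mathcal R/2$ [11]. Theorem 4.4 gives $n^{-\alpha}\mathcal I(cn)\to c^\alpha\,\mathbb E\Lambda$ for every $c>0$. When concave functions converge to a differentiable limit, their derivatives converge. Take $c=1$. ∎

**Remark 4.6.** (*Experimental design*) Let $s\to0$, and give the $i$th observation noise variance $\sigma^2/w(x_i)$, where $w$ is continuous and positive on $\overline\Omega$. Multiply the $i$th entries of $P$, of $G_\tau$ and of the vectors in $V$ by $\sqrt{w(x_i)}$. The proof above, with $g=\sqrt w\,\nabla p^\dagger$, gives

$$
\mathcal I\sim c_{d,\nu}(An)^\alpha\int_\Omega w^\alpha\,\mathbb E|\nabla p|^{2\alpha}\,dx .
$$

By Hölder's inequality, for given $\int_\Omega w$ this integral is largest when $w\propto(\mathbb E|\nabla p|^{2\alpha})^{1/(1-\alpha)}$. This allocation involves only a prior expectation.

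## 5 Sample Size and Mean Square Error

Let $\phi$ be a functional of the pressure. We consider ratio estimators of $\mathbb E_{\mu^y}[\phi(p)]$ of the form

$$
\frac{\widehat Q}{\widehat Z}=\frac{\sum_{j=1}^Nc_j\,\theta(v_j)\,\phi(v_j)}{\sum_{j=1}^Nc_j\,\theta(v_j)}, \tag{5.1}
$$

where the nodes $v_j\in C(\Omega)$ and the real weights $c_j$ are independent of $(u^\dagger,\eta)$. The number $N$ may vary along the sequence.

For MC, $c_j=1/N$ and $v_j=p(u_j)$ with independent $u_j\sim\mu_0$. The form (5.1) also includes deterministic and randomised QMC rules, sparse grids chosen in advance, and finite element approximations. It includes MLMC, with $N$ counting the solves on all levels.

### 5.1 The threshold

**Theorem 5.1.** *Suppose the assumptions of Theorem 4.4 hold, and fix $\delta,\varepsilon>0$. Each of the following statements holds outside an event whose probability tends to zero.*

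*(i) Let $\phi$ take values in a separable Hilbert space and have finite posterior variance $\mathbb V_{\mu^y}[\phi]$. It may depend on $h$, $\sigma$ and $y$. If $\log N\ge W+\delta\kappa$, then the MC estimator satisfies*

$$
|\widehat Z/Z-1|\le\varepsilon,\qquad\big\|\widehat Q/\widehat Z-\mathbb E_{\mu^y}[\phi]\big\|\le\varepsilon\,\mathbb V_{\mu^y}[\phi]^{1/2}.
$$

*(ii) The set $\mathcal B_y=\{v:\Phi(v)\le\mathbb E_{\mu^y}[\Phi]+\delta\kappa/2\}$ has posterior probability at least $1-\varepsilon$. If $\log N\le W-\delta\kappa$, then for any given estimator (5.1), no node lies in $\mathcal B_y$. The estimator therefore assigns this set probability zero.*

*(iii) If $\log N\le W-\delta\kappa$, $c_j=1/N$, and each $v_j$ has the prior law of $p$, then $\widehat Z\le\varepsilon Z$.*

*Proof.* Given $y$, the field $u^\dagger$ has law $\mu^y$. Theorem 4.4 therefore gives

$$
\mathbb E\int|\iota-\mathrm{KL}|\,d\mu^y=\mathbb E|\iota^\dagger-\mathrm{KL}|=o(\kappa).
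$$

So $\varepsilon_y:=\mu^y(|\iota-\mathrm{KL}|>\delta\kappa/2)$ tends to zero in mean. We may also assume that $|\mathrm{KL}-W|<\delta\kappa/4$.

For (i) we use the truncation argument of [5]. Fix $y$ with $\log N\ge\mathrm{KL}+3\delta\kappa/4$, and let $\mathbb E_{\mu^y}\|\psi\|^2\le1$. Split $e^\iota\psi$ according to whether $\iota\le\mathrm{KL}+\delta\kappa/2$. The sample mean of the first part has variance at most $e^{-\delta\kappa/4}$. The second part has $L^1(\mu_0)$ norm at most $\sqrt{\varepsilon_y}$. Thus

$$
\mathbb E\Big[\Big\|\frac1N\sum_je^{\iota(u_j,y)}\psi(v_j)-\mathbb E_{\mu^y}[\psi]\Big\|\ \Big|\ y\Big]\le e^{-\delta\kappa/8}+2\sqrt{\varepsilon_y}.
$$

Apply this to $\psi=1$ and to the centred and normalised $\phi$.

For (ii), note that

$$
\mathcal B_y=\{v:\theta(v)/Z\ge e^{\mathrm{KL}-\delta\kappa/2}\},
$$

so its posterior probability is at least $1-\varepsilon_y$. For any fixed function $v$, the quantity $\theta(v)/Z$ is a probability density in $y$ divided by the true density of $y$. Its mean is therefore one. By Markov's inequality,

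$$
\mathbb P\big(\max_j\theta(v_j)/Z\ge Ne^{\delta\kappa/4}\big)\le e^{-\delta\kappa/4}.
$$

If $\log N\le W-\delta\kappa$, then $Ne^{\delta\kappa/4}<e^{\mathrm{KL}-\delta\kappa/2}$, which proves (ii).

In (iii), the nodes outside $\mathcal B_y$ contribute to $\widehat Z/Z$ a term of conditional mean at most $\varepsilon_y$. By (ii), there are no other nodes. ∎

### 5.2 The posterior mean of the pressure

The functional in Theorem 5.1(ii) depends on the data. For positive weights, the failure is also visible in the posterior mean of the pressure itself.

**Theorem 5.2.** *Suppose the assumptions of Theorem 4.4 hold, and fix $\delta>0$. There is a constant $c>0$ such that, sufficiently far along the sequence, every estimator (5.1) for $\phi=\mathcal H$ with positive weights and $\log N\le(1-\delta)\mathbb EW$ satisfies*

$$
\mathbb E\big|\widehat Q/\widehat Z-\mathbb E_{\mu^y}[\mathcal H(p)]\big|^2\ge c\;\mathbb E\,\mathbb V_{\mu^y}[\mathcal H(p)] .
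$$

*Proof.* Condition on the nodes and weights. Put $Y=y/\sigma$, $P=\mathcal H(p^\dagger)/\sigma$, $P_j=\mathcal H(v_j)/\sigma$ and $\overline P=\mathbb E[P\mid y]$. Let $w_j\propto c_j\theta(v_j)$ sum to one. Let $\widehat P$ and $\widehat C$ be the mean and covariance of the $P_j$ under these weights. Write

$$
\mathsf e=\mathbb E|\widehat P-\overline P|^2,\qquad\mathsf v=\mathbb E|P-\overline P|^2 .
$$

We have to show that $\mathsf e\ge c\,\mathsf v$.

Since $\mathbb E[\theta(v_j)/Z]=1$, Jensen's inequality gives $\mathbb E\log\max_j(\theta(v_j)/Z)\le\log N$. Therefore

$$
\mathbb E\Big[\sum_jw_j|Y-P_j|^2-|\eta|^2\Big]\ge2(\mathcal I-\log N). \tag{5.2}
$$

As in the analysis of exponential weights in [16], we use $\nabla_Y\widehat P=\widehat C$ and Gaussian integration by parts. For every orthogonal projection $\Pi$,

$$
\mathbb E[\Pi\eta\cdot\widehat P]=\mathbb E\operatorname{tr}(\Pi\widehat C).
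$$

Taking $\Pi=I$ shows that the left side of (5.2) equals $\mathsf e+\mathsf v-\mathbb E\operatorname{tr}\widehat C$.

Since $P-\overline P$ is orthogonal to all functions of $y$, we also have $\mathbb E[\Pi\eta\cdot\overline P]=\mathbb E|\Pi(P-\overline P)|^2$. It follows that

$$
\mathbb E\operatorname{tr}\widehat C\ge\mathbb E[\Pi\eta\cdot\widehat P]\ge\mathsf v-\mathbb E|(I-\Pi)P|^2-\sqrt{\mathsf e\operatorname{rank}\Pi}.
$$

Combining this with (5.2) and Theorem 4.4, we find $c_1>0$ such that, eventually,

$$
\mathsf e+\sqrt{\mathsf e\operatorname{rank}\Pi}+\mathbb E|(I-\Pi)P|^2\ge2(\mathcal I-\log N)\ge2c_1\kappa. \tag{5.3}
$$

We now choose $\Pi$ with $\operatorname{rank}\Pi\le C\kappa$ and $\mathbb E|(I-\Pi)P|^2\le c_1\kappa$. If $s\ge1$, take $\Pi=I$.

If $s<1$, intersect the cells of Section 3 with cubes of side $\varepsilon/K$. Let $\Pi$ project onto the sum of $V$ and the grid values of piecewise polynomials of degree less than $J$ on these pieces. Its rank is $O((K/\varepsilon)^d)$. By (4.2), the piecewise polynomial least-squares residual of $\sigma^{-1}(\chi(x_i))_i$ has second moment at most $C\varepsilon^{2\nu+2}K^d$. This residual is Gaussian, so its $L^4$ and $L^2$ norms are comparable. Since $T$ is constant on cells and $\max_Q|T_Q|\le M$, Cauchy–Schwarz and Proposition 3.2 give

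$$
\mathbb E|(I-\Pi)P|^2\le C\varepsilon^{2\nu+2}K^d+o(K^d).
$$

A sufficiently small fixed $\varepsilon$ gives the required projection.

Now (5.3) implies $\mathsf e\ge c\kappa$. Estimating $P$ by $\Pi Y$ shows that $\mathsf v\le\operatorname{rank}\Pi+\mathbb E|(I-\Pi)P|^2\le C\kappa$. ∎

**Remark 5.3.** (*Size of the threshold*) Take the flow cell in the unit square with covariance $\exp(-|x-x'|/0.3)$. Then $\alpha=2/5$, $A=2\pi/0.3$, and $\Lambda\approx0.30\int|\nabla p^\dagger|^{4/5}$. If the integral is close to one, $\Lambda n^\alpha$ is about $2$, $12$ and $76$ for $n=10^2$, $10^4$ and $10^6$. These values only illustrate the leading term, since we have no error bound at finite $n$. They suggest how mild growth, as reported in [19] for a related prior, can be followed by a sudden breakdown.

## 6 Conclusions and further work

For log-normal priors of Matérn type and data drawn from the model, we have found the leading term of the information gain under A1–A3. The result holds for every smoothness $\nu>0$, and for every way in which $m$ and $m/\sigma^2$ tend to infinity. This term is the threshold for the logarithm of the number of solves that a ratio estimator needs. Plain Monte Carlo attains it. QMC and multilevel methods can improve the rate of convergence for fixed data, but they cannot lower the threshold.

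The experiments in [19] use local averages of the pressure and the exponential covariance with the $\ell^1$ distance. We treat point values, and that covariance does not satisfy A1 when $d\ge2$. Its spectral density decays slowly along the coordinate axes, so an anisotropic version of Lemma 3.1 would be needed.

Our lower bounds concern estimators of the form (5.1). They do not apply to surrogate models or to nodes adapted to the data. At a fixed noise level, any Markov chain method with cost polynomial in $m$ would eventually be superior to these ratio estimators. Such a method is available for sufficiently smooth coefficients and suitable priors [22]. To our knowledge, none has been proved for rough log-normal priors.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart, *Importance sampling: intrinsic dimension and computational cost*, Statist. Sci., 32 (2017).

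[2] T. Bengtsson, P. Bickel and B. Li, *Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems*, IMS Collections, 2 (2008).

[3] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[4] A. P. Calderón and A. Zygmund, *Local properties of solutions of elliptic partial differential equations*, Studia Math., 20 (1961).

[5] S. Chatterjee and P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab., 28 (2018).

[6] B. S. Clarke and A. R. Barron, *Information-theoretic asymptotics of Bayes methods*, IEEE Trans. Inform. Theory, 36 (1990).

[7] S. Dereich, *The coding complexity of diffusion processes under $L^p[0,1]$-norm distortion*, Stochastic Process. Appl., 118 (2008).

[8] J. Dick, R. N. Gantner, Q. T. Le Gia and Ch. Schwab, *Multilevel higher order quasi-Monte Carlo Bayesian estimation*, arXiv:1611.08324.

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

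[10] M. Giordano and R. Nickl, *Consistency of Bayesian inference with Gaussian process priors in an elliptic inverse problem*, Inverse Problems, 36 (2020).

[11] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

[12] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory, 39 (1993).

[13] Z. He, H. Wang and X. Wang, *Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems*, arXiv:2403.11374.

[14] M. Kac, W. L. Murdock and G. Szegő, *On the eigen-values of certain Hermitian forms*, J. Rational Mech. Anal., 2 (1953).

[15] B. Laurent and P. Massart, *Adaptive estimation of a quadratic functional by model selection*, Ann. Statist., 28 (2000).

[16] G. Leung and A. R. Barron, *Information theory and mixing least-squares regressions*, IEEE Trans. Inform. Theory, 52 (2006).

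[17] F. Otto and H. Weber, *Quasilinear SPDEs via rough paths*, Arch. Ration. Mech. Anal., 232 (2019).

[18] D. Sanz-Alonso and Z. Wang, *Bayesian update with importance sampling: required sample size*, arXiv:2009.10831.

[19] R. Scheichl, A. M. Stuart and A. L. Teckentrup, *Quasi-Monte Carlo and multilevel Monte Carlo methods for computing posterior expectations in elliptic inverse problems*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), pp. 493–518.

[20] C. Schillings, B. Sprungk and P. Wacker, *On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems*, Numer. Math., 145 (2020).

[21] M. W. Seeger, S. M. Kakade and D. P. Foster, *Information consistency of nonparametric Gaussian process methods*, IEEE Trans. Inform. Theory, 54 (2008).

[22] S. Wang, *Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability*, arXiv:2601.09007.

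[23] H. Widom, *Asymptotic behavior of the eigenvalues of certain integral equations*, Trans. Amer. Math. Soc., 109 (1963).

## A Verification of Assumptions A2 and A3

**Assumption A2.** Fix a non-integer $t<\nu$. The Lax–Milgram theorem gives $\|p\|_{H^1(D)}\le Ce^{2\|u\|_\infty}$.

Consider a ball with centre $x_0$ and radius $\rho=c(1+\|u\|_{C^t})^{-1/\min(t,1)}$. After rescaling to the unit ball, the coefficient $e^{u-u(x_0)}$ has $C^t$ norm and ellipticity constants bounded independently of $u$. Apply the Schauder estimates for equations in divergence form [9] on these balls. Undoing the scaling costs a fixed power of $1/\rho$. If $\overline\Omega\subset D$, we obtain

$$
\|p\|_{C^{1+t}(\overline\Omega)}\le C\exp\big(C\|u\|_{C^t(\overline D)}\big).
$$

The boundary estimates give the same bound for a smooth Dirichlet problem.

For the cube, reflect $u$ evenly in each face. Reflect $p$ evenly in Neumann faces, and oddly about its boundary value in Dirichlet faces. When $t<1$, the extended coefficient is in $C^t$ and the extended source is bounded. The interior $C^{1+t}$ estimate then applies on all of $\overline D$.

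In each case, Fernique's theorem gives A2.

**Assumption A3.** Fix $x\in\Omega$ at which the pressure for $u=0$ has non-zero gradient, and let $0<t<\min(\nu,1)$. The map $u\mapsto\nabla p(x)$ is real analytic on $C^t(\overline D)$. Indeed, $p\in H^1(D)$ depends holomorphically on complex $u$ with small imaginary part. By the interior Schauder estimate, $\nabla p(x)$ is a locally uniform limit of averages of $\nabla p$.

Expand $u=\sum_j\xi_je_j$ in an orthonormal basis of the Cameron–Martin space. The series converges almost surely in $C^t(\overline D)$ [3]. So, almost surely, the tail $\sum_{j>k}\xi_je_j$ produces a non-zero gradient at $x$ for all large $k$.

Given such a tail, $|\nabla p(x)|^2$ is a non-zero analytic function of the independent Gaussian vector $(\xi_1,\dots,\xi_k)$. It therefore vanishes with probability zero. Taking the union over $k$ shows that $\nabla p(x)\neq0$ almost surely. If the condition on $x$ holds almost everywhere in $\Omega$, Fubini's theorem gives A3.
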